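\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\tf{t_{\mathrm{f}}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\ub[1]{\underline{#1}}
\newcommand\up{(\bar{3},2)}
\newcommand\lo{(\underline{3},2)}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm{d}}

\begin{document}

\title{A Costate-Free Proof of the Time-Optimal Switching Laws for Triple Integrator Under Full Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Hu, and Jin classified the time-optimal trajectories of the triple integrator under box constraints on jerk, acceleration, velocity, and position. Each trajectory splits into one central block of at most seven arcs and outer blocks of at most three arcs, joined at alternating contacts with the two position bounds. This paper gives an elementary, self-contained proof of that classification, for asymmetric bounds and arbitrary boundary states. No maximum principle, costate, or junction condition is used. An optimal trajectory is the only feasible one of its duration, whereas a violation of the classification produces a second one from a piecewise affine function, which is either a trapezoid or a cut-off copy of the acceleration. Finiteness of the number of arcs is proved along the way.
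\end{abstract}

\section{Introduction}

Jerk-limited motion planning for a single axis is the time-optimal control problem for a triple integrator with box constraints. Fast planners solve it by searching a list of possible arc sequences, so they depend on a proof that the list is complete.

He et al. \cite{he} obtained the switching surfaces for a stationary target. Berscheid and Kr\"oger \cite{ruckig} treated arbitrary boundary states without position bounds, using profiles of at most seven arcs. Wang et al. introduced augmented switching laws (ASLs) to record arcs together with tangencies to the bounds \cite{tac}, and excluded chattering in order three \cite{chatter}. Wang, Hu, and Jin \cite[Theorem~2]{source} then gave the list of ASLs under full box constraints. Their proof, the only one we know of, rests on the maximum principle with junction conditions \cite{maurer} and on the description of arcs in \cite{tac}. It follows three costates through the junctions. Trajectories without a full central block need a separate argument in four steps, several of which are only indicated. More recently, Karamzin et al. \cite{karamzin} applied a higher-order maximum principle to chains of integrators with one active state constraint. The closest method to ours is that of \cite{statecentric}, which avoids costates by perturbing the durations of arcs and obtains a rank condition for non-chattering optimal trajectories.

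This paper proves \cite[Theorem~2]{source} directly from the definition of optimality. The main observation is that a piecewise affine function whose slopes follow the sign of the control becomes, after smoothing, a perturbation of the position that respects the jerk, acceleration, and velocity bounds at once. Only the position bounds remain to be checked. This yields one rule about pairs of arcs, from which the classification is read off. Section~\ref{sec:main} contains this argument. Section~\ref{sec:pre} reproves the two known facts that it needs, uniqueness and finiteness of the number of arcs, so no result from optimal control theory is assumed.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem and Notation}

Let $\vx=(x_1,x_2,x_3)$ consist of acceleration, velocity, and position. The problem is to minimize $\tf>0$ over measurable controls $u$ subject to
\begin{subequations}\label{eq:problem}
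\begin{align}
&\dot x_1=u,\quad \dot x_2=x_1,\quad \dot x_3=x_2,\\
&\ub u\le u\le\bar u,\quad \ub x_k\le x_k\le\bar x_k\quad(k=1,2,3),\label{eq:box}\\
&\vx(0)=\vx_0,\quad \vx(\tf)=\vx_{\mathrm f}.
\end{align}
\end{subequations}
Here $\ub u<0<\bar u$ are finite, $\ub x_k<0<\bar x_k$ for $k=1,2$, and $\ub x_3<\bar x_3$. State bounds may be infinite, and $\vx_0,\vx_{\mathrm f}$ may lie on the boundary of the box. Throughout, $(\vx,u,\tf)$ is an optimal solution. Arguments ``by symmetry'' refer to $(\vx,u)\mapsto(-\vx,-u)$, which exchanges the roles of upper and lower bounds.

We use the symbols of \cite{source}. An \emph{arc} is a closed time interval of one of the following types:
\begin{itemize}
\item a \emph{bang arc} $\bar0$ or $\ub0$, on which $u=\bar u$ or $u=\ub u$ almost everywhere (a.e.);
\item a \emph{plateau} $\bar1$ or $\ub1$, on which $x_1\equiv\bar x_1$ or $x_1\equiv\ub x_1$;
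\item a \emph{cruise} $\bar2$ or $\ub2$, on which $x_2\equiv\bar x_2$ or $x_2\equiv\ub x_2$.
\end{itemize}
The two position bounds are called \emph{walls}, and a \emph{contact} is a time at which $x_3$ is at a wall. The tangent marker $\up$ denotes a time with $x_3=\bar x_3$, $x_2=0$, $x_1\le0$. The marker $\lo$ denotes a time with $x_3=\ub x_3$, $x_2=0$, $x_1\ge0$.

An ASL is a finite word of arcs and markers. It \emph{represents} the trajectory if $[0,\tf]$ splits into the listed arcs, in order, with each listed marker occurring at its place. As in the proof in \cite{source}, bang arcs in an ASL may have zero duration. An ASL need not list every contact; see Remark~\ref{rem:contacts}.

\subsection{Uniqueness}

Part (a) below is the classical perturbation proof of the bang-bang property; cf.\ \cite{fattorini}. The deduction of (b) from (a) follows \cite[Proposition~2]{tac}.

\begin{lemma}\label{lem:unique}
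(a) For a.e.\ $t$ at which $\vx(t)$ is interior to the box, $u(t)\in\{\ub u,\bar u\}$.
(b) No other feasible trajectory has duration $\tf$.
\end{lemma}

\begin{proof}
(a) Otherwise, $\vx$ is interior on some $[r,s]\subset(0,\tf)$, and $u$ is bounded away from $\ub u$ and $\bar u$ on a set $E\subset[r,s]$ of positive measure. For a polynomial $w$ of degree at most two, adding $w\mathbf 1_E$ to $u$ changes $\vx(s)$ by
\[
\int_E\bigl(1,\ s-t,\ \tfrac12(s-t)^2\bigr)\,w(t)\dd t .
\]
If this vanishes, then $\int_Ew^2=0$ and $w=0$. The map from $w$ to $\R^3$ is therefore invertible, and some $w=O(\eps)$ changes $\vx(s)$ into $\vx(s+\eps)$. For small $\eps>0$ the constraints still hold. Continuing with $u(\cdot+\eps)$ reaches $\vx_{\mathrm f}$ at time $\tf-\eps$, a contradiction.

(b) A Lipschitz function has derivative zero a.e.\ on each level set. Applying this $k$ times gives $u=0$ a.e.\ where $x_k$ is at a bound. By (a), every optimal control thus takes values in $U=\{\ub u,0,\bar u\}$ a.e. If $\tilde u$ is feasible with duration $\tf$, then $\tilde u$ and all $(1-\theta)u+\theta\tilde u$, $0<\theta<1$, are optimal. For small $\theta$, the combination lies outside $U$ a.e.\ on $\{u\ne\tilde u\}$. Hence $u=\tilde u$ a.e.
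\end{proof}

Call $h$ an \emph{admissible variation} if $\ddot h$ is Lipschitz, $h$ vanishes near $0$ and $\tf$, and the motion with position $x_3+\eps h$ satisfies \eqref{eq:box} for some $\eps>0$. By Lemma~\ref{lem:unique}(b), every admissible variation is zero.

\subsection{Decomposition into Arcs}

For symmetric bounds, the next lemma was obtained with costates in \cite{tac,chatter}.

\begin{lemma}\label{lem:finite}
$[0,\tf]$ is a union of finitely many arcs.
\end{lemma}

\begin{proof}
\textit{Step 1.} Fix $t_0<\tf$. We show that $x_1$ is monotone on $J=(t_0,t_0+\delta)$ for some $\delta>0$. Suppose not.

Assume first that $x_2=\bar x_2$ at a sequence of times decreasing to $t_0$. Then $x_1=0$ at these times, and $x_2>0$ near $t_0$. Between two such times near $t_0$, a cruise joins the same states through the same positions, and it is faster unless $x_2\equiv\bar x_2$ already. So $x_1\equiv0$ on some $J$, contrary to our supposition. The same holds for $\ub x_2$. We can thus choose $J$ on which $x_2$ avoids both bounds and $x_3$ avoids one wall, by symmetry the upper one.

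Call $[r,s]\subset J$, $r<s$, a \emph{dip} if $x_1(t)<x_1(r)=x_1(s)$ for $r<t<s$, and a \emph{hump} if the inequality is reversed. A continuous function without humps is quasiconvex, and one without dips is quasiconcave. Either kind has at most two monotone pieces. Hence every right neighborhood of $t_0$ contains a dip and a hump. Choose a dip $I_1$, a hump $I_2$, and a dip $I_3$, disjoint and in this order. Let $c_i$ be the value of $x_1$ at the ends of $I_i$, and put $g_i=(c_i-x_1)\mathbf 1_{I_i}$.

We have $g_1,g_3\ge0\ge g_2$, and the centroid of $-g_2$ lies strictly between those of $g_1$ and $g_3$. So there are $\theta_i>0$ such that $g=\sum_i\theta_ig_i$ satisfies $\int g\dd t=\int tg\dd t=0$. The solution of $\ddot h=g$ that vanishes before $I_1$ then also vanishes after $I_3$. It is convex, hence nonnegative, on each side of $I_2$, and it is concave on $I_2$. Thus $h\ge0$.

Consider $x_3+\eps h$ for small $\eps>0$. On $I_i$, its jerk is $(1-\eps\theta_i)u$ and its acceleration is a convex combination of $x_1$ and $c_i$. Elsewhere both are unchanged. The lower wall is respected because $h\ge0$, and the remaining bounds are inactive on the compact support of $h$. So $h$ is a nonzero admissible variation, a contradiction.

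\textit{Step 2.} The same argument applies to the left of each $t_0>0$. By compactness, $x_1$ has finitely many monotone pieces. Subdivide them so that, inside each piece, $x_1$ either is constant or avoids $\ub x_1$, $0$, and $\bar x_1$.

If $x_1$ is constant, then $u=0$ and $\vx$ is polynomial. By Lemma~\ref{lem:unique}(a), some $x_k$ equals a bound infinitely often, hence identically. Here $k\ne3$, since time spent at rest can be shortened. The piece is a plateau or a cruise.

Otherwise $x_2$ is strictly monotone, so inside the piece it avoids its bounds and there is at most one contact. As $u$ does not change sign, Lemma~\ref{lem:unique}(a) shows that the piece is a bang arc.
\end{proof}

From now on, the arcs of the trajectory are the maximal ones of positive duration. For $0<t<\tf$, feasibility gives
\begin{subequations}\label{eq:touch}
\begin{align}
x_1(t)=\bar x_1&\ \Rightarrow\ u(t^-)\ge0\ge u(t^+),\label{eq:touch1}\\
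x_2(t)=\bar x_2&\ \Rightarrow\ x_1(t)=0,\ u(t^\pm)\le0,\label{eq:touch2}\\
x_3(t)=\bar x_3&\ \Rightarrow\ x_2(t)=0,\ x_1(t)\le0,\label{eq:touch3}
\end{align}
\end{subequations}
with reversed inequalities at the lower bounds. In particular, plateaus and cruises occur only in the patterns
\begin{equation}\label{eq:neighbors}
\bar0\,\bar1\,\ub0,\qquad \ub0\,\ub1\,\bar0,\qquad \ub0\,\bar2\,\ub0,\qquad \bar0\,\ub2\,\bar0,
\end{equation}
where a neighbor is absent at an end of $[0,\tf]$. Successive bang arcs therefore have opposite signs unless a cruise separates them.

\section{Time-Optimal Switching Laws}\label{sec:main}

\subsection{Piecewise Affine Variations}

\begin{lemma}\label{lem:variation}
Let $H:[0,\tf]\to\R$ be continuous, affine on each arc, and zero on the first and last arcs. Suppose that
\begin{itemize}
\item[(i)] on each arc, $\dot H$ is a nonnegative multiple of $u$;
\item[(ii)] $H\le0$ near each contact with the upper wall, and $H\ge0$ near each contact with the lower wall.
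\end{itemize}
Then $H\equiv0$.
\end{lemma}

\begin{proof}
Extend $H$ by zero. Let $h=H*\phi$, where $\phi(t)=\delta^{-2}\max\{\delta-|t|,0\}$ and $2\delta$ is less than the duration of every arc. Then $h$ vanishes near $0$ and $\tf$, and
\[
\ddot h(t)=\sum_jw_j\,\phi(t-t_j),
\]
where $w_j$ is the jump of $\dot H$ at the switching time $t_j$. The summands have disjoint supports.

If $u$ jumps down at $t_j$, then $u(t_j^-)\ge0\ge u(t_j^+)$, and (i) gives $w_j\le0$. So $\dddot h\le0$ on $(t_j-\delta,t_j)$ and $\dddot h\ge0$ on $(t_j,t_j+\delta)$. At an upward jump all signs are reversed. Hence $u\dddot h\le0$ a.e., and $u+\eps\dddot h\in[\ub u,\bar u]$ for small $\eps>0$.

By (i), \eqref{eq:touch1}, and \eqref{eq:touch2}, $H$ is concave near each time with $x_1=\bar x_1$, and nonincreasing near each time with $x_2=\bar x_2$. By (ii), it is nonpositive near each time with $x_3=\bar x_3$. These three sets of times are compact, and averaging preserves the three properties. For small $\delta$, we thus have $\ddot h\le0$, $\dot h\le0$, and $h\le0$ on open neighborhoods of the respective sets. Outside its neighborhood, each bound holds with a uniform margin. So $x_3+\eps h$ satisfies the upper state bounds for small $\eps$, and by symmetry the lower ones.

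Thus $h$ is an admissible variation, and $h\equiv0$. Every $w_j$ is then zero, so $H\equiv0$.
\end{proof}

Since $\dot x_1=u$, the acceleration itself satisfies (i), and by \eqref{eq:touch3} it has the right sign at interior contacts. The next step identifies the arcs on which it can be cut off to zero.

\subsection{An Ordering Rule for Bang Arcs}

The \emph{front wall} of a bang arc is the one toward which $u$ points: the upper wall for $\bar0$, the lower wall for $\ub0$. The other is its \emph{back wall}. An arc is \emph{inner} if it is neither the first nor the last arc. An inner bang arc is called
\begin{itemize}
\item \emph{opening} if it does not touch its front wall and the next arc is not a cruise;
\item \emph{closing} if it does not touch its back wall and the previous arc is not a cruise.
\end{itemize}
An arc may be both or neither. We note that
\begin{equation}\label{eq:cruise}
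\begin{gathered}
\text{an inner arc just after a cruise is opening,}\\
\text{an inner arc just before a cruise is closing.}
\end{gathered}
\end{equation}
Indeed, the $\ub0$-arc after $\bar2$ starts with $x_2\ne0$ and then has $x_1<0$. It can neither touch the lower wall nor lead into a cruise. The $\ub0$-arc before $\bar2$ has $x_1>0$ until its end, where $x_2\ne0$. It can neither touch the upper wall nor come from a cruise. The case $\ub2$ is symmetric.

\begin{lemma}\label{lem:order}
No opening arc is strictly earlier than a closing arc.
\end{lemma}

\begin{proof}
Otherwise, take an opening arc $A$ and a later closing arc $B$ with as few arcs between them as possible. None of the arcs in between is opening or closing. Nor is any of them a cruise: the arc just before it would differ from $A$, because $A$ is opening, and would be closing by \eqref{eq:cruise}. Consequently, the bang arcs from $A$ to $B$ alternate in sign, and each bang arc in between touches both walls.

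By symmetry, let $A$ be a $\bar0$-arc. Let $r$ be the end of $A$, $s$ the start of $B$, and $u_B$ the control on $B$. On $[r,s]$ define
\[
H=\begin{cases}
1&\text{if no bang arc lies between $A$ and $B$},\\
x_1&\text{otherwise}.
\end{cases}
\]
We claim that
\begin{itemize}
\item[(a)] $H(r)>0$ and $u_BH(s)<0$;
\item[(b)] $H<0$ at upper contacts in $[r,s]$, and $H>0$ at lower contacts in $[r,s]$.
\end{itemize}

In the first case $u_B<0$, and $[r,s]$ is either a point of $A$ or a $\bar1$-arc. It contains no upper contact, so (a) and (b) hold.

In the second case, consider a bang arc in between. On it $x_2$ is a quadratic polynomial, and the contacts with the two walls are its two distinct roots. So $x_1=\dot x_2$ is nonzero at both contacts, and $ux_1$ is negative at the start of the arc and positive at its end. On a plateau, $x_1$ is a nonzero constant. Now (a) follows from the alternation of signs, and (b) from \eqref{eq:touch3}.

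Extend $H$ continuously so that it is affine on $A$ and on $B$, and zero before $A$ and after $B$. As $A$ and $B$ are inner, $H$ vanishes on the first and last arcs. Condition (i) of Lemma~\ref{lem:variation} holds on $A$ and $B$ by (a), and elsewhere because $\dot H=0$ or $\dot H=u$. Condition (ii) holds at contacts in $[r,s]$ by (b). Before $r$ we have $H\ge0$, and $A$ can touch only the lower wall. After $s$ we have $u_BH\le0$, and $B$ can touch only its front wall. So (ii) holds at the contacts in $A$ and $B$, and $H$ vanishes near all other contacts. Lemma~\ref{lem:variation} gives $H\equiv0$, contradicting (a).
\end{proof}

\subsection{Triple Integrator with Full Box Constraints}

With brackets enclosing optional parts, let
\begin{align*}
\mathcal A_2^+&=\{\bar0\,[\bar1]\,\ub0\},&
\mathcal A_3^+&=\{\bar0\,[\bar1]\,\ub0\,[\bar2\,\ub0]\,[\ub1]\,\bar0\},\\
\mathcal A_2^-&=\{\ub0\,[\ub1]\,\bar0\},&
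\mathcal A_3^-&=\{\ub0\,[\ub1]\,\bar0\,[\ub2\,\bar0]\,[\bar1]\,\ub0\}.
\end{align*}
Six of the eight words in each $\mathcal A_3^\pm$ are listed in \cite{source}. The other two are the variants in \cite[Remark~2]{source}, in which the plateau after the cruise has zero duration.

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:main}
Every time-optimal trajectory of \eqref{eq:problem} is represented by an ASL of one of the forms
\begin{subequations}\label{eq:asl}
\begin{align}
&\cdots\up\,\beta_2^+\,\lo\,\beta_1^-\,\up\,\alpha^+\notag\\
&\qquad\qquad\lo\,\gamma_1^+\,\up\,\gamma_2^-\,\lo\cdots,\label{eq:aslplus}\\
&\cdots\lo\,\beta_2^-\,\up\,\beta_1^+\,\lo\,\alpha^-\notag\\
&\qquad\qquad\up\,\gamma_1^-\,\lo\,\gamma_2^+\,\up\cdots,\label{eq:aslminus}
\end{align}
\end{subequations}
where $\alpha^\pm\in\mathcal A_3^\pm$ and $\beta_i^\pm,\gamma_i^\pm\in\mathcal A_2^\pm$. On each side of $\alpha^\pm$ there are finitely many markers and blocks, possibly none.
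\end{theorem}

\begin{proof}
A trajectory without bang arcs is a single plateau or cruise, and some $\alpha^\pm$ represents it. So assume that there is a bang arc.

There is at most one cruise. Given two, the arc just after the earlier one would be opening and the arc just before the later one would be closing, by \eqref{eq:cruise}. These arcs differ, since an opening arc is not followed by a cruise. This contradicts Lemma~\ref{lem:order}.

If there is a cruise, let $M$ consist of it and its neighbors. If not, let $M$ be the first opening arc, or the last bang arc when no arc is opening. By \eqref{eq:cruise} and Lemma~\ref{lem:order}, no arc before $M$ is opening and no arc after $M$ is closing. No arc outside $M$ is adjacent to a cruise. Hence \emph{every inner bang arc before $M$ touches its front wall, and every inner bang arc after $M$ touches its back wall}. Cut each of these arcs at one such contact, which is a tangent marker by \eqref{eq:touch3}.

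Suppose that the bang arcs in $M$ have type $\ub0$. Each cut before $M$ reads $\bar0\,\up\,\bar0$ or $\ub0\,\lo\,\ub0$, and each cut after $M$ reads $\bar0\,\lo\,\bar0$ or $\ub0\,\up\,\ub0$. By \eqref{eq:neighbors}, the trajectory is
\begin{multline*}
\cdots\lo\,\underbrace{\ub0\,[\ub1]\,\bar0}_{\beta_1^-}\,\up\,
\underbrace{\bar0\,[\bar1]\,M\,[\ub1]\,\bar0}_{\alpha^+}\\
\lo\,\underbrace{\bar0\,[\bar1]\,\ub0}_{\gamma_1^+}\,\up\,
\underbrace{\ub0\,[\ub1]\,\bar0}_{\gamma_2^-}\,\lo\cdots,
\end{multline*}
where the first and last blocks are completed, if necessary, by bang arcs of zero duration. This is \eqref{eq:aslplus}. If the bang arcs in $M$ have type $\bar0$, symmetry gives \eqref{eq:aslminus}.
\end{proof}

\begin{remark}
Without position bounds there are no markers, so the ASL lies in $\mathcal A_3^+\cup\mathcal A_3^-$. The seven-arc structure, which \cite{source} quotes from \cite{ruckig}, is thus a special case of the proof above.
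\end{remark}

\begin{remark}\label{rem:contacts}
One cannot require the ASL in \eqref{eq:asl} to list every contact. Let $|u|\le1$, $|x_1|\le2$, $|x_2|\le\frac34$, and $-\frac{\sqrt2}{12}\le x_3\le2$. From $\vx_0=(0,-\frac14,0)$, apply $u=1,-1,0$ for one time unit each, which reaches $\vx_{\mathrm f}=(0,\frac34,\frac54)$. Let $y$ be the velocity of a faster feasible motion, continued at the value $\frac34$. Then $y\le x_2$ on $[0,1]\cup[2,3]$, and also on $[1,2]$, where $y-x_2$ is convex. This is impossible because $x_3(t)<\frac54$ for $t<3$. So the trajectory is optimal, and $\alpha^+$ alone represents it. Its only contact is with the lower wall at $t=1/\sqrt2$, before the cruise. In \eqref{eq:asl}, however, the last marker before a $\bar2$-arc must be $\up$.
\end{remark}

\section{Conclusion and Contribution}

This paper gave a costate-free proof of the classification of time-optimal ASLs due to Wang, Hu, and Jin, for measurable controls, asymmetric bounds, and arbitrary boundary states. The contribution is the variation in Lemma~\ref{lem:variation} and the ordering rule in Lemma~\ref{lem:order}. Together they replace the costate analysis, with no separate treatment of abnormal extremals, contacts at switching times, or incomplete central blocks. As in \cite{source}, the classification is a necessary condition for optimality. The feedback law of \cite[Theorem~1]{source} and the algorithms of that paper were not considered here.

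\end{document}
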